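# Uniform Inference for K-Fold Cross Validation at Every Order of Degeneracy

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper constructs a confidence interval for the difference between two estimators' expected out-of-sample errors that is valid whether the cross validation statistic is nondegenerate, degenerate or anywhere in between. It is the delete-a-fold jackknife interval, widened by operator norms of higher order jackknife differences. At the 95% level, the second order version has half-width 1.96 times the jackknife standard error plus 2.42 times the spectral norm of the matrix of second differences. As the number of folds grows, coverage is at least nominal, uniformly under moment and smoothness conditions. No rate of convergence or limit distribution is estimated. The length has the order of the statistic's standard deviation, and the interval is asymptotically exact when the statistic is asymptotically linear. The proof rests on a dimension-free inequality showing that every polynomial of a Gaussian vector, normalized by its own derivatives, obeys the exact two-sided normal tail bound. We obtain a uniformly valid test of equal expected out-of-sample error, a hypothesis for which subsampling can have asymptotic size arbitrarily close to one.

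## 1. Introduction

Cross validation is often used to decide which of two estimators predicts better, and a formal test matters most when the two are close. The normal approximation fails in exactly this case. When the fitted predictors nearly agree, the linear term in the difference of their cross validation errors nearly cancels. The rate and the limit distribution then depend on local parameters that cannot be consistently estimated.

Li (2023) proved asymptotic normality of the K-fold error around the expected out-of-sample error and posed the problem of testing that two such errors are equal at the available sample size. For the degenerate case, that paper proposed subsampling with an estimated rate and stated a pointwise guarantee. For nested models, however, the null hypothesis holds when the squared bias of the smaller model equals the extra variance of the larger one. The null therefore drifts with the sample size, and a uniform guarantee is needed.

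We give such a guarantee. Let $T$ be the difference of the two K-fold errors. Recompute it after deleting each fold and each pair of folds, and collect the centered first and second differences in a vector $J^{(1)}$ and a matrix $J^{(2)}$. The simplest case of our result is that

$$T\ \pm\ \Big(z\,\|J^{(1)}\|+\frac{z^2+1}{2}\,\|J^{(2)}\|\Big),\qquad z=\Phi^{-1}(1-\alpha/2),$$

has asymptotic coverage at least $1-\alpha$, uniformly across the normal and non-normal regimes. Each further order of degeneracy is handled by one more explicit term. The first coefficient is the ordinary normal quantile, so the protection costs nothing asymptotically in regular problems. The procedure needs only refits, and the theorem applies to general symmetric statistics, including U-statistics of any fixed degree.

Section 2 reviews earlier work. Section 3 states the Gaussian inequality and the coverage theorems. Section 4 gives the test, and Section 5 verifies the assumptions for three families of estimators. Section 6 concludes. Proofs are in the appendix.

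Throughout, $Z$ is standard normal, with density $\varphi$ and distribution function $\Phi$. For an array $B$ with $k$ indices, $\|B\|_F$ is the Euclidean norm of its entries. We write $\|B\|$ for the largest singular value of the matrix whose rows are labeled by the first index and whose columns are labeled by the others. This is the Euclidean norm for $k=1$ and the spectral norm for $k=2$.

## 2. Literature Review

Central limit theorems for cross validation were obtained by Bayle, Bayle, Janson, and Mackey (2020), Li (2023), Austern and Zhou (2025), and O'Connell and Speiser (2026). Bayle, Janson, and Mackey (2026) show that the stability behind the usual intervals can fail for a comparison even when both estimators are stable. Fava (2026) recovers normality for degenerate comparisons under a locality condition, and notes that it may fail for parametric learners. The closest paper to ours is Xu, Zheng, and Yang (2026), which derives non-normal limits for fixed $K$, including Lasso comparisons. Their intervals are pointwise valid, are calibrated from the limit law of the comparison at hand, and cover the random risk difference of the fitted models. We cover the expected difference, uniformly, with one formula. Some regularity is unavoidable for this target (Luo & Barber, 2024).

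Uniformity under degeneracy has been achieved in several structured problems. Shi (2015) and Liao and Shi (2020) treat Vuong tests using the likelihood or sieve structure. Kline, Saggio, and Sølvsten (2020) treat quadratic forms in regression coefficients, using the curvature-based critical values of Andrews and Mikusheva (2016). Menzel (2021) and Davezies, D'Haultfœuille, and Guyonvarch (2025) treat two-way clustered means. These results concern second order degeneracy. Schennach and Wilhelm (2017) and Williamson, Gilbert, Simon, and Carone (2023) avoid degeneracy by reweighting or splitting the sample, which gives up the faster rate. Clark and McCracken (2015) study the finite sample null for nested linear forecasts. Andrews and Guggenberger (2010) explain why subsampling can fail along drifting sequences.

Efron and Stein (1981) showed that the jackknife variance is conservative in expectation, and Bousquet and Houdré (2019) use iterated jackknives for variance bounds. Neither statement implies coverage. Operator norms of higher derivatives appear in normal approximation (Chatterjee, 2009) and in concentration inequalities with unspecified constants (Adamczak & Wolff, 2015). We have not found the exact inequality of Theorem 3.1 in the literature.

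Our proof uses the localization method of Lovász and Simonovits (1993), in the form given by Klartag (2017). Carbery and Wright (2001) applied that method to polynomials. The one-dimensional ingredients are due to Szarek and Werner (1999), Caffarelli (2000), and Hargé (2004). The passage from data to Gaussian variables adapts the invariance principle of Mossel, O'Donnell, and Oleszkiewicz (2010).

## 3. Theoretical Properties of the Higher Order Jackknife Interval

Let $\xi_1,\dots,\xi_n$ be i.i.d., and split them into $K$ folds $\zeta_1,\dots,\zeta_K$ of size $n_v=n/K$. Put $n_t=n-n_v$. The distribution, the estimators and $K$ may all depend on $n$. The estimators $M_1,M_2$ are symmetric in their training observations. For a loss $\gamma$, let

$$\Delta_m=\mathbb E\big[\gamma(\hat s_{M_2};\tilde\xi)-\gamma(\hat s_{M_1};\tilde\xi)\big],$$

where both are trained on $m$ observations and $\tilde\xi$ is an independent observation.

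For $I\subset\{1,\dots,K\}$, the cross validation difference without the folds in $I$ is

$$T_{-I}=\frac1{K-|I|}\sum_{k\notin I}\frac1{n_v}\sum_{\xi\in\zeta_k}\Big\{\gamma\big(\hat s_{M_2}^{-(I\cup\{k\})};\xi\big)-\gamma\big(\hat s_{M_1}^{-(I\cup\{k\})};\xi\big)\Big\},$$

where the superscript lists the folds omitted from training. Write $T=T_{-\emptyset}$ and $\sigma^2=Var(T)$, so that $\mathbb ET=\Delta_{n_t}$. The results of this section use only that $T_{-I}$ is a symmetric function of the retained folds, the same function for all $I$ of a given size.

Let $\mathbb E_i$ integrate out fold $i$. For distinct indices define

$$D^{(k)}_{i_1\dots i_k}=\sum_{I\subseteq\{i_1,\dots,i_k\}}(-1)^{|I|}\,T_{-I},\qquad A^{(k)}_{i_1\dots i_k}=\prod_{r=1}^k(1-\mathbb E_{i_r})\,T .$$

Entries with a repeated index are zero. The array $A^{(k)}$ is used only in the analysis.

The observable array $J^{(k)}$ is obtained from $D^{(k)}$ in two steps. First subtract from the entries with distinct indices their average. Then center the array along each index, that is, apply the matrix $\mathrm{Id}-\mathbf 1\mathbf 1'/K$ to each index. In particular, $\|J^{(1)}\|^2$ is the jackknife variance up to the factor $(K-1)/K$.

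Fix an order $d\ge1$ and let $z=\Phi^{-1}(1-\alpha/2)$. Our interval is $T\pm W$, where

$$W=\sum_{k=1}^d c_k(z)\,\|J^{(k)}\|,\qquad c_1(z)=z,\qquad c_k(z)=\frac{\mathbb E|Z+z|^k}{k!}\quad(k\ge2).\tag{1}$$

It needs the fits that omit at most $d+1$ folds. For $d=2$ and $K=20$, there are 1350 per estimator.

All of our assumptions are relative to $\sigma$, whose order is unknown and unrestricted. The first is a Lyapunov condition on the effect of one fold.

**Assumption 3.1** *$K\to\infty$, $0<\sigma<\infty$, and $\|T-\mathbb E_1T\|_{L^q}=O(\sigma/\sqrt K)$ for some fixed $q>2$.*

The second gives deletion differences the size that they have for U-statistics, degenerate or not.

**Assumption 3.2** *$K^k\,Var\big(D^{(k)}_{1\dots k}\big)=O(\sigma^2)$ for $k=1,\dots,d+1$.*

The third says that the first omitted term in (1) is negligible.

**Assumption 3.3** *$\|A^{(d+1)}\|=o_p(\sigma)$.*

A sufficient condition for Assumption 3.3 is

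$$\mathbb E\|A^{(d+1)}\|_F^2=o(\sigma^2),\tag{2}$$

which holds if the Hoeffding decomposition of $T$ stops at order $d$. Assumption 3.3 is weaker, since it restricts only an operator norm. It allows higher order terms to carry a fixed share of the variance.

### 3.1 An Exact Inequality in Gaussian Space

**Theorem 3.1** *Self-Normalized Gaussian Inequality: Let $X$ be standard normal in $\mathbb R^N$, let $f\in C^{d+1}(\mathbb R^N)$ satisfy $\mathbb Ef(X)^2<\infty$, and let $z>0$. Put $w_z(x)=\sum_{k=1}^dc_k(z)\|\nabla^kf(x)\|$.*

*(i) If $f$ is a polynomial of degree at most $d$, then*
$$P\big(|f(X)-\mathbb Ef(X)|>w_z(X)\big)\le P(|Z|>z).$$

*(ii) In general, for all $M,\epsilon>0$,*
$$P\big(|f(X)-\mathbb Ef(X)|>w_z(X)+\epsilon\big)\le2\Phi(-z)+2\Phi(-M)+\frac{C_{d,M}}{\epsilon}\,\mathbb E\|\nabla^{d+1}f(X)\|,\tag{3}$$
*where $C_{d,M}=\frac1{d!}\int_0^\infty r^de^{Mr-r^2/2}dr$.*

**Remark 3.1** *The derivatives in $w_z$ are evaluated at the observed point, and no constant depends on $N$. Equality holds in (i) for nonconstant affine $f$. The higher order terms are needed. For $f(x)=x^2$, which up to an affine change is the limit produced by one redundant regressor, the interval $f\pm1.96|f'|$ has coverage of only 81%.*

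**Remark 3.2** *The coefficient $c_2(z)=(z^2+1)/2$ is sharp to first order as $z\to\infty$. Take $f(x)=(x+z)^2/2$. On $[-z,1-z]$ we have $|f-\mathbb Ef|\ge z^2/2$ and $|f'|\le1$, and for large $z$ this interval has probability greater than $2\Phi(-z)$. Any valid coefficient is therefore at least $z^2/2-z$.*

### 3.2 Uniform Validity

The next theorem is our main result.

**Theorem 3.2** *Coverage at Every Order of Degeneracy: Under Assumptions 3.1–3.3, for every nonrandom sequence $\theta_n=\mathbb ET+o(\sigma)$,*
$$\liminf_{n\to\infty}P\big(|T-\theta_n|\le W\big)\ge1-\alpha .$$

The theorem holds along arbitrary sequences of distributions and estimators. Coverage is therefore uniform over any class on which the assumptions hold uniformly.

### 3.3 Length and Exactness

Call $T$ asymptotically linear if $K\,Var(\mathbb E[T\mid\zeta_1])/\sigma^2\to1$.

**Theorem 3.3** *Length: Under Assumptions 3.1 and 3.2, $\mathbb EW^2=O(\sigma^2)$. If $T$ is also asymptotically linear, then $(T-\mathbb ET)/\sigma\xrightarrow{d}N(0,1)$ and $W/\sigma\xrightarrow{p}z$.*

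Two nonparametric estimators of the same function can produce a quadratic term that is itself asymptotically normal. The jackknife counts the variance of such a term twice, and this slack can be removed. For $d=2$ and a sequence $\epsilon_n\downarrow0$, define

$$\hat\sigma^2=\Big(\|J^{(1)}\|^2-\tfrac12\|J^{(2)}\|_F^2\Big)_+,\qquad W^*=\begin{cases}z\hat\sigma,&\|J^{(2)}\|\le\epsilon_n\|J^{(2)}\|_F,\\ W,&\text{otherwise.}\end{cases}$$

**Theorem 3.4** *Exactness under a Normal Limit: Let Assumptions 3.1, 3.2 and condition (2) hold with $d=2$. Then Theorem 3.2 holds with $W^*$ in place of $W$. If $(T-\mathbb ET)/\sigma\xrightarrow{d}N(0,1)$, then $\|J^{(2)}\|=o_p(\sigma)$. In that case $W^*/\sigma\xrightarrow{p}z$, provided $\epsilon_n$ decreases slowly enough that $\|J^{(2)}\|=o_p(\epsilon_n\sigma)$.*

## 4. Estimator Selection Test

We now test the hypothesis of Li (2023), $H_0:\Delta_n=0$. The test favors $M_1$ if $T>W$, favors $M_2$ if $T<-W$, and otherwise does not reject. Since $T$ is unbiased for $\Delta_{n_t}$, the folds must be small enough that omitting one hardly changes the target.

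**Assumption 4.1** *$\Delta_{n_t}-\Delta_n=o(\sigma)$.*

Without this assumption, the next theorem holds with $\Delta_{n_t}$ in place of $\Delta_n$. For leave-one-out cross validation, that target is $\Delta_{n-1}$.

**Theorem 4.1** *Uniform Size and Power: Let Assumptions 3.1–3.3 and 4.1 hold.*

*(i) Along every sequence satisfying $H_0$, $\limsup P(|T|>W)\le\alpha$.*

*(ii) If $|\Delta_n|/\sigma\to\infty$, the test favors the better estimator with probability tending to one.*

*(iii) If $T$ is asymptotically linear and $\Delta_n/\sigma\to c$, the rejection probability tends to $P(|Z+c|>z)$, the power of the normal test with known variance.*

**Remark 4.1** *Subsampling does not have property (i), even when the correct rate is supplied. Let $\xi\sim N(\mu,\mathrm{Id}_p)$ with squared error loss. Let $M_1$ predict zero and $M_2$ predict the training mean. Then $\Delta_n=p/n-|\mu|^2$, so $H_0$ states that $n|\mu|^2=p$. For fixed $K$, writing the fold means as the grand mean plus deviations gives*
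$$nT\overset d=\frac{2K-1}{(K-1)^2}\,\chi^2_{p(K-1)}-|X+\sqrt n\mu|^2,$$
*with $X\sim N(0,\mathrm{Id}_p)$ independent of the first term. For subsamples of size $b\to\infty$ with $b=o(n)$, we have $\sqrt b\mu\to0$ and $bT\xrightarrow{p}0$. The subsampling distribution therefore converges to this law with $\mu=0$. The two laws have means that differ by $p$ and standard deviations of order $\sqrt p$. By Chebyshev's inequality, the limiting null rejection probability tends to one as $p$ increases.*

**Remark 4.2** *Since $W$ is nondecreasing in $z$, inverting the test gives an asymptotically valid p-value. A fixed number of estimators can then be ranked by Holm's procedure, even if different pairs are degenerate to different orders.*

## 5. Examples

The following lemma reduces Assumptions 3.2 and 3.3 to an expansion.

**Lemma 5.1** *Let $K\to\infty$, and suppose that for $|I|\le d+1$,*
$$T_{-I}=\kappa_{|I|}+U_{-I}+\frac{V_{-I}}{K-|I|-1}+R_{-I}.\tag{4}$$
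*Here the $\kappa_j$ are constants, and $U_{-I},V_{-I}$ are U-statistics of degree at most $d$ in the retained folds, with kernels that may depend on $n$ but not on $I$. If $Var(V_{-\emptyset})=O(K^2\sigma^2)$ and $Var(R_{-I})=o(\sigma^2/K^{d+1})$, then Assumption 3.2 and condition (2) hold.*

Taking $V=R=0$ shows that for a U-statistic of degree $d$, Assumption 3.1 alone gives Theorem 3.2. The structure (4) also fits the framework of Li (2023). If the loss is quadratic and each estimator is an average of arbitrary functions $\phi_M(\xi_j,x)$, expanding the square gives (4) with $d=3$ and $R=0$. For estimators that are only approximately linear, the remainder must be bounded relative to $\sigma$.

In the three families below we verify every assumption. The letter $C$ denotes a fixed constant.

1. **Linear smoothers in any dimension.** Let $\xi\sim N(\mu,\mathrm{Id}_p)$ with loss $|\xi-s|^2$. Estimator $M_j$ is $H_j\bar\xi$, where $\bar\xi$ is the training mean and $H_j$ is a nonrandom matrix. This includes kernel, local linear, spline, ridge and projection smoothers on a fixed design. The dimension, $\mu$, $H_1$ and $H_2$ may vary arbitrarily with $n$, subject only to $\sigma>0$. Let $K\to\infty$ at any rate, and put $Q=H_2'H_2-H_1'H_1$.

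2. **Smooth functions of sample moments.** Let $w=w(\xi)$ have fixed dimension and mean $\mu$, with $\mathbb E|w-\mu|^{12}\le C$ and $Var(w)\succeq\mathrm{Id}/C$. Suppose that when the training mean of $w$ is $v$, the loss difference at $\xi$ is $a_0(v)+a(v)'(w(\xi)-\mu)$, where the first three derivatives of $a_0$ and $a$ are bounded by $C$. Least squares, ridge and linear instrumental variables under squared loss have this form, once their coefficients are smoothly truncated outside a compact set of nonsingular moments. Suppose $\sigma\ge1/(Cn)$, which spans the whole range from the regular scale to the degenerate one. Let $K\to\infty$ with $K=o(n^{1/4})$.

3. **Nearest neighbor rules.** Both estimators use a fixed number of Euclidean nearest neighbors. The covariates have a density in a fixed dimension, the loss is bounded, $K=n$, and $\sigma^2\ge1/(Cn)$. No polynomial expansion is used here.

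**Theorem 5.1** *Assumptions 3.1, 3.2 and condition (2) hold with $d=2$ in families 1 and 2. Assumptions 3.1–3.3 hold for every $d\ge1$ in family 3. Assumption 4.1 holds in families 2 and 3, and it holds in family 1 if $(\operatorname{tr}Q)^2=o(K\|Q\|_F^2)$.*

In particular, with $K=n$, the test of $H_0$ is uniformly valid over all signals and all pairs of linear smoothers of rank $o(n)$.

## 6. Conclusion

Adding explicit multiples of the norms of higher order differences makes the jackknife interval uniformly valid under degeneracy of any fixed order, at no asymptotic cost in regular problems. This gives a test of equal expected out-of-sample error that needs neither a rate nor a limit law.

The guarantee is asymptotic in the number of folds, and the interval can be conservative when the limit is not normal. The order $d$ must be chosen large enough for Assumption 3.3. Limits with kinks, such as a Lasso coefficient at its selection threshold, are not covered.

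## Appendix A. Proofs

### A.1 Proof of Theorem 3.1

We use the needle decomposition (Klartag, 2017, Theorem 1.2) for Gaussian space, which satisfies the condition $CD(1,\infty)$. It states the following. If $\mathbb EG(X)^2<\infty$, then the law of $X$ is a mixture $\int\nu\,\pi(d\nu)$ of probability measures with $\int G\,d\nu=\mathbb EG(X)$ for almost every $\nu$. Almost every $\nu$ is either a point mass or is supported on an interval of a line, where it has density $e^{-V}$ in arc length with $V''\ge1$.

Measure arc length from the mean of $\nu$. The coordinate $Y$ then has mean zero and density $g\varphi$ with $g$ log-concave. By Caffarelli (2000), $Y\overset d=\psi(Z)$ for an increasing 1-Lipschitz function $\psi$. The next lemma contains special cases of results of Szarek and Werner (1999) and Hargé (2004). We include short proofs.

**Lemma A.1** *(a) $P(|Y|\le z)\ge P(|Z|\le z)$. (b) $\mathbb E|Y-x|^k\le\mathbb E|Z+z|^k$ for $|x|\le z$ and $k\ge1$.*

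*Proof.* (a) Zero is interior to the support of $Y$, so $[-z,z]$ has positive mass. Choose $\ell(x)=e^{a+bx}$ so that $\ell\varphi$ and $g\varphi$ have the same mass and first moment on $[-z,z]$.

We claim that $g\le\ell$ outside $[-z,z]$. If $g=\ell$ almost everywhere on $[-z,z]$, this follows from the concavity of $\log(g/\ell)$. Otherwise the interval $\{g>\ell\}$ meets $(-z,z)$. If it extended beyond $z$, there would be a $t$ with $(x-t)(g-\ell)\ge0$ on $[-z,z]$. This function has integral zero against $\varphi$ there, which forces $g=\ell$ almost everywhere, a contradiction. The left side is symmetric.

Let $\tilde g$ equal $\ell$ on $[-z,z]$ and $g$ elsewhere. Then $\tilde g\varphi$ is a density with mean zero, and $\tilde g\le\ell$. By Jensen's inequality,
$$0\le\int\tilde g\log\tilde g\ \varphi\le\int\tilde g\log\ell\ \varphi=a .$$
Hence $P(|Y|\le z)=e^a\int_{-z}^z\cosh(bx)\varphi(x)\,dx\ge P(|Z|\le z)$.

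(b) For convex $u$, we have $u(Z)\ge u(\psi(Z))+u'(\psi(Z))(Z-\psi(Z))$. Both factors in the last term are nondecreasing in $Z$, and the second has mean zero, so the term has nonnegative mean. Thus $\mathbb E|Y-x|^k\le\mathbb E|Z-x|^k$, and the right side increases with $|x|$. □

Put $\theta=\mathbb Ef(X)$ and decompose with $G=f$. At a point mass we have $f=\theta$, so there is nothing to prove. On any other needle, let $h$ be the restriction of $f$. Then $|h^{(k)}|\le\|\nabla^kf\|$, and Taylor expansion at $x$ gives
$$\theta-h(x)=\mathbb Eh(Y)-h(x)=-x\,h'(x)+\sum_{k=2}^d\frac{h^{(k)}(x)}{k!}\,\mathbb E(Y-x)^k+\mathbb E\,r_x(Y),$$
where $r_x$ is the remainder. For $|x|\le z$, Lemma A.1(b) bounds the right side in absolute value by $w_z+\mathbb E|r_x(Y)|$. By Lemma A.1(a), such $x$ have $\nu$-probability at least $1-2\Phi(-z)$. For a polynomial of degree at most $d$ the remainder vanishes, and integrating over $\pi$ proves (i).

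For (ii), the integral form of the remainder gives
$$d!\;\mathbb E|r_x(Y)|\le\int_{t>x}|h^{(d+1)}(t)|\,\mathbb E(Y-t)_+^d\,dt+\int_{t<x}|h^{(d+1)}(t)|\,\mathbb E(t-Y)_+^d\,dt .$$
Suppose $x\in\psi([-M,M])$, which fails with probability $2\Phi(-M)$. Substitute $t=\psi(v)$ and use $\psi'\le1$. For $v\ge-M$,
$$\mathbb E(Y-\psi(v))_+^d\le\mathbb E(Z-v)_+^d=\varphi(v)\int_0^\infty r^de^{-vr-r^2/2}dr\le d!\,C_{d,M}\,\varphi(v).$$
The second integral is symmetric, so $\mathbb E|r_x(Y)|\le C_{d,M}\int\|\nabla^{d+1}f\|\,d\nu$. Markov's inequality under $\pi$ now gives (3). □

We also need a variant. Decompose instead with $G=|f-\theta|$, and use $\mathbb E|h(Y)-\theta|\le|h(x)-\theta|+\mathbb E|h(Y)-h(x)|$. The same estimates show that the event
$$\mathbb E|f(X)-\theta|>|f(X)-\theta|+\sum_{k=1}^d\frac{\mathbb E|Z+z|^k}{k!}\|\nabla^kf(X)\|+\epsilon\tag{5}$$
has probability at most the right side of (3).

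### A.2 Deletion Differences

In Sections A.2–A.6 we rescale so that $\sigma=1$. Subtracting its mean from each $T_{-I}$ leaves every $J^{(k)}$ unchanged, so we also assume $\mathbb ET_{-I}=0$.

Let $T=\sum_ST_S$ be the Hoeffding decomposition over folds. Since $A^{(k)}_{1\dots k}=\prod_{i\le k}(1-\mathbb E_i)D^{(k)}_{1\dots k}$, Assumption 3.2 gives
$$\mathbb E\|A^{(k)}\|_F^2=\sum_Sk!\binom{|S|}{k}\mathbb ET_S^2=O(1)\quad(k\le d+1),\qquad\sum_S|S|^{d+1}\mathbb ET_S^2=O(1).\tag{6}$$
The martingale differences of $T$ are conditional expectations of the $A_i^{(1)}$. Assumption 3.1 and Burkholder's inequality therefore give
$$\|T\|_{L^q}=O(1),\qquad\mathbb E\max_i(A_i^{(1)})^2\le\big(K\,\mathbb E|A_1^{(1)}|^q\big)^{2/q}\to0.\tag{7}$$

**Lemma A.2** *If the bound in Assumption 3.2 holds at orders $k$ and $k+1$, then $\mathbb E\|J^{(k)}-A^{(k)}\|_F^2=O(1/K)$.*

*Proof.* Work in the Hilbert space of random arrays, with squared norm $\mathbb E\|\cdot\|_F^2$. Let $\mathcal M_r$ average over the $r$th index, and let $\mathcal E_r$ apply $\mathbb E_{i_r}$ to the entry $(i_1,\dots,i_k)$. These are orthogonal projections, and operators with different $r$ commute. We have $A^{(k)}=\prod_r(1-\mathcal E_r)D^{(k)}$.

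Centering annihilates constant arrays. Only $O(K^{k-1})$ entries have a repeated index, and the average subtracted in forming $J^{(k)}$ has second moment $O(K^{-k})$. So $J^{(k)}$ differs from $\prod_r(1-\mathcal M_r)D^{(k)}$ by an array of squared norm $O(1/K)$. By telescoping and symmetry, it suffices to prove the same bound for $(\mathcal M_1-\mathcal E_1)D^{(k)}$. Its entries with a repeated index contribute $O(1/K)$ by the same count.

Fix a list $I$ of $k-1$ distinct indices, and put $B_j=D^{(k)}_{j,I}$ for $j\notin I$. It remains to show that, for $i\notin I$,
$$\mathbb E\Big(\frac1K\sum_{j\notin I}B_j-\mathbb E_iB_i\Big)^2=O(K^{-k-1}).\tag{8}$$
For $j\ne i$, let $B_j^{-i}$ be $B_j$ computed without fold $i$, so that $B_j-B_j^{-i}=D^{(k+1)}_{i,j,I}$. Symmetry gives $\mathbb E_jB_j^{-i}=\mathbb E_iB_i^{-j}$. Hence
$$\mathbb E_jB_j-\mathbb E_iB_i=(\mathbb E_j-\mathbb E_i)D^{(k+1)}_{i,j,I},$$
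which has second moment $O(K^{-k-1})$.

Next put $u_j=(1-\mathbb E_j)B_j$. Then $\mathbb Eu_j^2=O(K^{-k})$, and for $j\ne l$,
$$\mathbb Eu_ju_l=\mathbb E\big[(1-\mathbb E_l)u_j\cdot(1-\mathbb E_j)u_l\big]=\mathbb E\big[\big((1-\mathbb E_j)(1-\mathbb E_l)D^{(k+1)}_{j,l,I}\big)^2\big]=O(K^{-k-1}).$$
So $K^{-1}\sum_ju_j$ has second moment $O(K^{-k-1})$. The leftover term $\frac{k-1}K\mathbb E_iB_i$ is smaller, and (8) follows. □

### A.3 Gaussian Replacement

Let $\mathbf V_n$ be the vector consisting of $T$ and the norms $\|A^{(k)}\|,\|A^{(k)}\|_F$ for $k\le d$. For a polynomial $f$, let $\mathbf V(f)$ be the same vector formed from $f(X)$ and $\nabla^kf(X)$.

**Lemma A.3** *Suppose $\mathbf V_n\xrightarrow{d}\mathbf V$ along a subsequence. Under Assumptions 3.1–3.3, there are polynomials $f_j$ in finitely many standard normal variables such that*
$$\mathbf V(f_j)\xrightarrow{d}\mathbf V,\qquad\sup_j\mathbb Ef_j^2<\infty,\qquad\mathbb E\|\nabla^{d+1}f_j\|\to0 .$$
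*Under (2), they can be taken of degree at most $d$.*

*Proof.* Metrize weak convergence by $\varrho(\lambda,\lambda')=\sum_l2^{-l}|\int g_l\,d(\lambda-\lambda')|$, where $(g_l)$ is a convergence determining sequence of 1-Lipschitz functions bounded by one. Fix $\epsilon\in(0,1)$. Constants in $O(\cdot)$ below do not depend on $\epsilon$, while $C_\epsilon$ may. We construct $f$, depending on $n$, such that
$$\varrho\big(\mathrm{Law}\,\mathbf V(f),\mathrm{Law}\,\mathbf V_n\big)+\mathbb E\|\nabla^{d+1}f\|=O(\epsilon)+o(1),\qquad\mathbb Ef^2=O(1).$$
Taking $\epsilon=1/j$ and $n$ large then proves the lemma.

*Step 1: a finite sample space.* Let $L=\lceil\epsilon^{-2}\rceil$. Draw a table $\mathcal T$ of independent folds $\zeta_{i,l}$, for $i\le K$ and $l\le L$. Draw independent uniform $\omega_i\in\{1,\dots,L\}$ and set $\zeta_i=\zeta_{i,\omega_i}$. This leaves the law of the data unchanged. For square integrable $G(\zeta_1,\dots,\zeta_K)$, orthogonality of Hoeffding components gives
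$$Var\big(\mathbb E[G\mid\mathcal T]\big)=\sum_{S\ne\emptyset}L^{-|S|}\,\mathbb EG_S^2\le\epsilon^2\,Var(G).$$
So the expected $\varrho$-distance between the conditional and unconditional laws of $\mathbf V_n$ is at most $\epsilon$.

Let $\tilde{\mathbb E}_i$ average over $\omega_i$, and define $\tilde A^{(k)}$ using $\tilde{\mathbb E}_i$ in place of $\mathbb E_i$. For a list $I$ of distinct indices, $\tilde A^{(k)}_I=\prod_{i\in I}(1-\tilde{\mathbb E}_i)A^{(k)}_I$. Also $\mathbb E(\tilde{\mathbb E}_iA_I^{(k)})^2=\mathbb E(A_I^{(k)})^2/L$ for $i\in I$. By (6), (7) and Assumption 3.3, the four variables
$$\sum_{k\le d+1}\|\tilde A^{(k)}-A^{(k)}\|_F,\qquad T^2+\sum_{k\le d+1}\|\tilde A^{(k)}\|_F^2,\qquad\max_i(A_i^{(1)})^2,\qquad\|A^{(d+1)}\|$$
have means $O(\epsilon)$, $O(1)$, $o(1)$ and $o(1)$. By Markov's inequality, there is a table for which their four conditional means and the $\varrho$-distance are each at most six times their expectations. Fix this table.

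Now $T$ is a function of $\omega$, with Hoeffding components $\tilde T_S$ satisfying $\sum_S|S|^{d+1}\mathbb E\tilde T_S^2=O(1)$. Put $\iota_i=\mathbb E(T-\tilde{\mathbb E}_iT)^2$. Since $\mathbb E_iT$ does not depend on $\omega_i$, we have $\iota_i\le\mathbb E(A_i^{(1)})^2$. Therefore
$$\sum_i\iota_i=O(1),\qquad\max_i\iota_i\to0,\qquad\mathbb E\|\tilde A^{(d+1)}\|=O(\epsilon)+o(1).\tag{9}$$

*Step 2: bounded degree.* Let $\rho=1-\epsilon^2$ and $T^\rho=\sum_S\rho^{|S|}\tilde T_S$. This is the conditional mean of $T$ after each $\omega_i$ is independently redrawn with probability $1-\rho$. That operation commutes with every $\tilde{\mathbb E}_i$, so by Jensen's inequality it does not increase $\mathbb E\|\tilde A^{(d+1)}\|$.

Choose $D$ with $\rho^D\le\epsilon$, and let $F=\sum_{|S|\le D}\rho^{|S|}\tilde T_S$. Since $(1-\rho^{|S|})^2\le\epsilon^2|S|$, passing from $T$ to $T^\rho$ changes the function and its arrays of order at most $d$ by $O(\epsilon)$ in $L^2$. Passing from $T^\rho$ to $F$ changes the function and its arrays of order at most $d+1$ by $O(\epsilon)$ in $L^2$. Thus (9) also holds for $F$.

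Under (2), use $\|\tilde A^{(d+1)}\|_F^2$ as the fourth variable in Step 1, and take $F=\sum_{|S|\le d}\tilde T_S$ instead.

*Step 3: differences and derivatives.* Choose $e:\{1,\dots,L\}\to\mathbb R^{L-1}$ with mean zero and identity covariance. Then $F=f(e(\omega_1),\dots,e(\omega_K))$ for a polynomial $f$ of bounded degree that is affine in each block of variables. The array $\tilde A^{(k)}$ of $F$ is obtained from $\nabla^kf$ by contracting each index $(i,a)$ against $e_a(\omega_i)$, summing over $a$.

We use hypercontractivity (Mossel et al., 2010, Section 3). If $G$ has bounded degree and is affine in independent blocks, each distributed as $e(\omega_i)$ or standard normal, then $\mathbb E|G|^4\le C_\epsilon(\mathbb E|G|^2)^2$. Minkowski's inequality extends this to vector valued $G$, with the same constant.

Contract one index at a time. Let $B$ be the current array, and let $B_{i,a}$ be its slices along the index about to be contracted. The slice $B_{i,a}$ does not depend on $\omega_i$, because entries with a repeated block vanish. It satisfies $\mathbb E\|B_{i,a}\|_F^2\le C_\epsilon\iota_i$. The new slices are $B_i^\circ=\sum_ae_a(\omega_i)B_{i,a}$.

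Let $\beta$ be any bilinear map into a Euclidean space with $|\beta(u,v)|\le\|u\|_F\|v\|_F$. Then
$$\sum_i\beta(B_i^\circ,B_i^\circ)-\sum_{i,a}\beta(B_{i,a},B_{i,a})=\sum_iG_i,\qquad G_i=\sum_{a,b}\big(e_a(\omega_i)e_b(\omega_i)-1_{\{a=b\}}\big)\,\beta(B_{i,a},B_{i,b}).$$
Every Hoeffding component of $G_i$ involves $\omega_i$ and has bounded order. So each component of the sum receives boundedly many contributions, and
$$\mathbb E\Big|\sum_iG_i\Big|^2\le C_\epsilon\sum_i\mathbb E|G_i|^2\le C_\epsilon\sum_i\iota_i^2\to0 .$$

View $B$ as a matrix with rows labeled by its first index. Taking $\beta$ to be the inner product shows that $\|B\|_F^2$ changes by $o(1)$ in $L^2$. If the contracted index is not the first, the choice $\beta(u,v)=uv'$ shows the same for $BB'$ in Frobenius norm. If it is the first, the outer product shows the same for $B'B$. In either case $\|B\|^2$ changes by $o(1)$ in $L^2$. Hence both norms of $\tilde A^{(k)}$ agree with those of $\nabla^kf$ up to $o(1)$ in $L^2$, for $k\le d+1$.

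*Step 4: Gaussian inputs.* Let $\mathbf f=(f,\nabla f,\dots,\nabla^{d+1}f)$, and let $\Gamma_k=BB'$ for $B=\nabla^kf$. Let $\Psi(\mathbf f)$ be a smooth compactly supported function of $f$ and the traces $\operatorname{tr}\Gamma_k^m$, for $k\le d+1$ and $1\le m\le m_0$. Each trace comes from a multilinear form bounded by a product of Frobenius norms, and these norms are bounded on the support of $\Psi$. So the third derivative of $\Psi$ has a bound that does not depend on dimension.

Replace the blocks $e(\omega_i)$ by standard normal vectors one at a time. At step $i$, write $\mathbf f=u+v$, where $u$ does not involve block $i$ and $v$ is linear in it. Then $\mathbb E|v|^2\le C_\epsilon\iota_i$. The replacement preserves the first two conditional moments of $v$. By Taylor's theorem and hypercontractivity, $\mathbb E\Psi$ changes by at most $C_\epsilon\iota_i^{3/2}$. By (9), the total change tends to zero.

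The largest eigenvalue $\lambda$ of $\Gamma_k$ satisfies $\lambda^m\le\operatorname{tr}\Gamma_k^m\le\lambda^{m-1}\operatorname{tr}\Gamma_k$. So $(\operatorname{tr}\Gamma_k^m)^{1/m}\to\lambda$ as $m\to\infty$, uniformly where $\operatorname{tr}\Gamma_k$ is bounded. Also, $\mathbb E|\mathbf f|^2=O(1)$ is the same under both inputs. Hence the joint laws of $f$ and all the norms have the same subsequential limits under both inputs, and the two values of $\mathbb E\|\nabla^{d+1}f\|$ differ by $o(1)$. This completes the construction. □

### A.4 Proof of Theorem 3.2

Pass to a subsequence along which the noncoverage probability tends to its upper limit. By (6), we may also assume $\mathbf V_n\xrightarrow{d}\mathbf V$. By Lemma A.2, the limit is the same with $J^{(k)}$ in place of $A^{(k)}$. Write $\tau$ and $N_k$ for the limits of $T$ and $\|J^{(k)}\|$. By (7), $\mathbb E\tau=0$ and $\mathbb E\tau^2=1$.

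The polynomials of Lemma A.3 are uniformly integrable, so $\mathbb Ef_j\to0$ and $\mathbb E|f_j-\mathbb Ef_j|\to\mathbb E|\tau|>0$. Apply (3) and (5) to $f_j$, and use the portmanteau theorem for open sets. Then let $M\to\infty$ and $\epsilon\to0$. For every $y>0$ we obtain
$$P\Big(|\tau|>\sum_kc_k(y)N_k\Big)\le2\Phi(-y),\qquad P\Big(\mathbb E|\tau|>|\tau|+\sum_k\frac{\mathbb E|Z+y|^k}{k!}N_k\Big)\le2\Phi(-y).$$
Let $y\to\infty$. On the event $\{N_1=\dots=N_d=0\}$, the first bound forces $\tau=0$ almost surely, and the second forces $|\tau|\ge\mathbb E|\tau|>0$. So this event has probability zero.

Each $c_k$ is strictly increasing. For $0<y<z$, the portmanteau theorem for closed sets therefore gives
$$\limsup P\big(|T-\theta_n|\ge W\big)\le P\Big(|\tau|\ge\sum_kc_k(z)N_k\Big)\le P\Big(|\tau|>\sum_kc_k(y)N_k\Big)\le2\Phi(-y).$$
Letting $y\uparrow z$ completes the proof. □

### A.5 Proof of Theorem 3.3

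The bound on $\mathbb EW^2$ follows from (6) and Lemma A.2. Asymptotic linearity means that $\sum_{|S|\ge2}\mathbb ET_S^2\to0$. By (6) and Hölder's inequality, $\sum_{|S|\ge2}|S|^d\,\mathbb ET_S^2\to0$ as well. Hence $\|J^{(k)}\|=o_p(1)$ for $2\le k\le d$, and $\|J^{(1)}\|^2=\sum_iT_{\{i\}}^2+o_p(1)$.

The $T_{\{i\}}$ are i.i.d., their variances sum to $1+o(1)$, and $\|T_{\{1\}}\|_{L^q}=O(K^{-1/2})$. The weak law of large numbers gives $\sum_iT_{\{i\}}^2\xrightarrow{p}1$, and Lyapunov's theorem gives normality. □

### A.6 Proof of Theorem 3.4

Work along a subsequence as in Section A.4. We may take $f_j=\mathbb Ef_j+b_j'x+\frac12(x'H_jx-\operatorname{tr}H_j)$ with $H_j$ symmetric. The Hessians are nonrandom, so the limits $N_2$ and $F_2$ of $\|J^{(2)}\|$ and $\|J^{(2)}\|_F$ are constants. By hypercontractivity, all moments of $f_j$ converge. In particular, $|b_j|^2+\frac12\|H_j\|_F^2\to1$.

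If $N_2>0$, then $W^*=W$ with probability tending to one, and Theorem 3.2 applies.

If $N_2=0$, the cumulants of $f_j$ of order $r\ge3$ are $O(\|H_j\|^{r-2})$, so $\tau$ is standard normal. Moreover, $|b_j+H_jX|^2$ has mean $|b_j|^2+\|H_j\|_F^2$ and variance $4|H_jb_j|^2+2\operatorname{tr}H_j^4\to0$. Hence $N_1^2-F_2^2/2=1$, and $\hat\sigma\xrightarrow{p}1$. Since $W^*\ge z\hat\sigma$, coverage follows.

Finally, suppose $\tau$ is normal. The fourth cumulant $3\operatorname{tr}H_j^4+12|H_jb_j|^2$ tends to zero, so $N_2=0$. If $F_2=0$, both $W$ and $z\hat\sigma$ tend to $z$. If $F_2>0$ and $\|J^{(2)}\|=o_p(\epsilon_n)$, then $W^*=z\hat\sigma$ with probability tending to one. □

### A.7 Proof of Theorem 4.1

Part (i) is Theorem 3.2 with $\theta_n=\Delta_n$. Part (ii) holds because $T-\Delta_n$ and $W$ are both $O_p(\sigma)$. Part (iii) follows from Theorem 3.3. □

### A.8 Proof of Lemma 5.1

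The hypotheses imply $Var(U_{-\emptyset})=O(\sigma^2)$. Put $K'=K-|I|$. Up to constants, $U_{-I}$ and $V_{-I}/(K'-1)$ are sums over $1\le j\le d$ of terms
$$a(K')\sum_{S\cap I=\emptyset,\ |S|=j}t(\zeta_S),$$
where $t$ is a completely degenerate kernel and $a(K')$ is $\binom{K'}j^{-1}$ or $\binom{K'}j^{-1}/(K'-1)$. For each term, $a(K)^2K^j\,\mathbb Et^2=O(\sigma^2)$.

Suppose $|S\cap\{1,\dots,k\}|=l$. The coefficient of $t(\zeta_S)$ in $D^{(k)}_{1\dots k}$ is a finite difference of $a$ of order $k-l$, so it is $O(a(K)K^{l-k})$. There are $O(K^{j-l})$ such sets. By orthogonality, their contribution has variance $O(\sigma^2K^{l-2k})=O(\sigma^2K^{-k})$. The remainder contributes $o(\sigma^2K^{-d-1})$. This proves Assumption 3.2.

Only $R$ contributes to $A^{(d+1)}$, so $\mathbb E\|A^{(d+1)}\|_F^2\le K^{d+1}Var(R_{-\emptyset})=o(\sigma^2)$. □

### A.9 Proof of Theorem 5.1

*A common expansion.* Family 1 has the form of family 2, with $w=\xi$, $a_0$ quadratic and $a$ linear. In both, let $\delta_l$ be the mean of $w-\mu$ over fold $l$. Put $g=\nabla a_0(\mu)+a(\mu)$, $Q=\frac12\nabla^2a_0(\mu)$ and $\Lambda=\nabla a(\mu)$. In family 1, this $Q$ agrees with the earlier definition. Expanding $a_0$ to second order and $a$ to first order gives (4) with
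$$U=\operatorname{avg}_lg'\delta_l+\operatorname{avg}_{l\ne m}\delta_l'(Q+\Lambda)\delta_m,\qquad V=\operatorname{avg}_l\delta_l'Q\delta_l-\operatorname{avg}_{l\ne m}\delta_l'Q\delta_m,$$
where the averages run over the retained folds.

*Family 1.* Here $R=0$, and $T$ is a quadratic polynomial in independent $\delta_l\sim N(0,\mathrm{Id}_p/n_v)$. Its diagonal blocks are $Q/(K(K-1))$. Hence
$$\sigma^2\ge\frac{2\|Q\|_F^2}{n_v^2K(K-1)^2},\qquad Var(V)=\frac{2\|Q\|_F^2}{n_v^2(K-1)}\le K^2\sigma^2 .$$
Lemma 5.1 applies. Since $T$ has Hoeffding order two, $K\,\mathbb E(A_1^{(1)})^2\le2\sigma^2$, and Gaussian hypercontractivity gives Assumption 3.1 with $q=4$. Finally, $\Delta_{n_t}-\Delta_n=\operatorname{tr}Q/(n(K-1))$ and $\sigma\ge\|Q\|_F/(n\sqrt K)$. This gives Assumption 4.1 under the stated condition.

*Family 2.* By Rosenthal's inequality, an average of $m$ copies of $w-\mu$ has $L^{12}$ norm $O(m^{-1/2})$. So $\|R_{-I}\|_{L^4}=O(K^{1/2}n^{-3/2})$, which is $o(\sigma K^{-3/2})$ because $K^4=o(n)$. Also $Var(V)=O(K/n^2)$, so Lemma 5.1 applies.

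The quadratic part of $T$ has standard deviation $O(1/n)=O(\sigma)$. The linear part therefore has standard deviation $O(\sigma)$, and $|g|=O(\sqrt n\,\sigma)$. The linear and quadratic parts contribute $O(\sigma/\sqrt K)$ and $O(1/(n\sqrt K))$ to $\|T-\mathbb E_1T\|_{L^4}$, which proves Assumption 3.1. Finally, $\Delta_m=a_0(\mu)+\operatorname{tr}(Q\,Var(w))/m+O(m^{-3/2})$. Hence $\Delta_{n_t}-\Delta_n=O(1/(nK)+n^{-3/2})=o(\sigma)$.

*Family 3.* Let $r$ be the larger number of neighbors, and let $\Sigma_{-I}=(n-|I|)T_{-I}$ be the sum of the leave-one-out loss differences. Observation $j$ contributes to a deletion difference of $\Sigma$ of order $l\ge1$ only if every index involved is $j$ or one of its $r+l$ nearest neighbors. By Stone's lemma, a point is almost surely among the $r+l$ nearest neighbors of only boundedly many others (Devroye, Györfi, & Lugosi, 1996, Chapter 11). So these differences are bounded, and each index occurs in boundedly many nonzero entries.

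It follows that $|T-\mathbb E_1T|=O(1/n)$, which gives Assumption 3.1. By exchangeability, a difference of $\Sigma$ of order $l\ge1$ has variance $O(n^{1-l})$. The Efron–Stein inequality gives the same bound for $l=0$. By the product rule for differences, $D^{(k)}_{1\dots k}$ is a combination of differences of $\Sigma$ of orders $l\le k$, with coefficients $O(n^{l-k-1})$. Its variance is therefore $O(n^{-k-1})$, which gives Assumption 3.2 at every order.

The family $\Sigma_{-I}/n$ has the same arrays $A^{(k)}$ and satisfies the same variance bounds. For $k\ge2$, its deletion array has absolute row and column sums $O(1/n)$, and hence norm $O(1/n)$. Subtracting the average entry, which is $O(n^{-k})$, and centering both preserve this bound. Lemma A.2 applied to this family gives $\|A^{(k)}\|=o_p(\sigma)$ for every $k\ge2$.

Finally, an added training observation changes a prediction with probability $O(1/n)$. So $\Delta_{n-1}-\Delta_n=O(1/n)=o(\sigma)$. □
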